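\documentclass[11pt]{article}
\usepackage{fullpage, amsmath, amssymb, amsthm, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dig}{\mathsf{Dig}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Free}{\mathsf{Free}}

\begin{document}

\title{The Fastest Way to a Million Dollars Can Be \emph{Uncomputable}:\\
On a Gambling Problem of L. Breiman}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gambler repeatedly divides a bankroll among finitely many fixed-odds
propositions on a biased wheel, without borrowing, and wants to reach a
target in the least expected number of rounds. Breiman posed this problem in
1961. For coin tossing he conjectured a simple solution, which Hayes
disproved.

We show that the general problem has no exact algorithmic solution. There is
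a single favorable game, with rational probabilities and odds, in which
optimal strategies exist from every positive bankroll below the target, and
none of them is computable. In the same game, it is undecidable whether the
Kelly bet is optimal at a given rational bankroll, and it is PSPACE-hard to
find a bet within $2^{-n}$ rounds of optimal. The game has many outcomes and
many propositions; we make no such claim about coins.
\end{abstract}

\section{The Question}

Suppose we have discovered a bias in a casino's roulette wheel. We hold a
fraction $x$ of a million dollars, and we want the rest as soon as possible.
How should we bet?

We work in the model of Breiman~\cite{Breiman}. A \emph{game} has finitely
many \emph{pockets}, and in each round, independently, pocket $i$ comes up
with probability $p_i>0$. The casino takes stakes on a fixed list of
\emph{events}, which are sets of pockets. In our games the odds come from a
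second positive probability vector $q$: a unit staked on $E$ returns $1/q(E)$
if $E$ occurs, and nothing otherwise. The whole wheel is on the list, and
money staked on it is called \emph{cash}. The game is \emph{rational} if $p$
and $q$ are.

A \emph{bet} divides the bankroll $x$ into nonnegative stakes. Its
\emph{payoff} $f_i$ is the new bankroll if pocket $i$ comes up. Since
$\sum_i q_if_i=x$, there is no riskless profit. The \emph{Kelly
bet}~\cite{Kelly} maximizes $\sum_i p_i\log f_i$, and the game is
\emph{favorable} if this maximum exceeds $\log x$. Let $T(x)$ be the least
expected number of rounds in which a strategy can take the bankroll from $x$
to at least $1$. A bet is \emph{optimal} if $1+\sum_i p_iT(f_i)=T(x)$, and
\emph{within $\epsilon$ of optimal} if the left side is at most
$T(x)+\epsilon$.

Breiman proved that Kelly betting is asymptotically optimal as $x\to0$. For
coin tossing he also proposed an exact answer: make Kelly bets below some
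threshold, and above it bet just enough to finish. Hayes~\cite{Hayes} gave a
coin for which this fails. He also observed an unexplained bump in the graph
of $T$, and left open the structure of optimal play. One might still hope
that some more elaborate recipe solves Breiman's problem in every game. Our
main result rules this out.

\begin{theorem}\label{thm:main}
There is a rational favorable game with the following properties.
\begin{itemize}
\item[(a)] From every bankroll $0<x<1$ an optimal strategy exists, and every
optimal strategy visits the bankroll $1/2$ with positive probability. Every
optimal bet at $1/2$ includes a stake that is not a computable real number.
\item[(b)] No algorithm decides, given a rational $x$, whether the Kelly bet
is optimal at $x$. No algorithm decides, given rationals $x$ and $t$, whether
$T(x)\le t$.
\item[(c)] Given a rational $x$, and $n$ in unary, it is PSPACE-hard to
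compute $T(x)$ to within $2^{-n}$. It is also PSPACE-hard to find a bet at
$x$ that is within $2^{-n}$ of optimal.
\end{itemize}
\end{theorem}

In other respects this game is tame. It has $T(1/2)=31/16$, and the Kelly bet
is optimal at every bankroll up to $1/16$.

Part (a) is a case of a universality theorem. A set
$\mathcal C\subseteq\{1,2\}^{\N}$ is \emph{effectively closed} if it is the
set of infinite inputs on which some Turing machine runs forever.

\begin{theorem}\label{thm:universal}
Let $\mathcal C$ be nonempty and effectively closed. There are a rational
favorable game, an integer $B\ge4$, and an increasing affine map $\phi$ with
rational coefficients, such that the following hold for the set
$F=\{\phi(\sum_{j\ge1}\omega_jB^{-j}):\omega\in\mathcal C\}$.
\begin{itemize}
\item Every optimal strategy from a bankroll in $(0,1)$ visits $1/2$ with
positive probability.
\item At each bankroll in $[15/32,1/2]$, the payoffs of the optimal bets on
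one fixed pocket form exactly the set $F$.
\item For $x\in\phi([0,1])$, the Kelly bet is optimal at $x/4$ if and only if
$x\in F$.
\end{itemize}
\end{theorem}

Other work on this problem bounds the loss of Kelly betting~\cite{KP},
improves on it by avoiding overshoot~\cite{FR}, or treats related objectives
by dynamic programming~\cite{CWAR}. The closest negative results we know
concern solvency games, where the gambler chooses among finitely many
lotteries of fixed size in order to avoid ruin. There, optimal strategies can
be aperiodic~\cite{GLMOW}, and a variant with interest is NP-hard to
approximate when the game is part of the input~\cite{BCFNS}. Games without
computable winning strategies go back to Rabin~\cite{Rabin}, whose rules
themselves carry out a computation. In Breiman's problem the state is one
number, the available payoffs form a convex set, and that set is the same at
every bankroll up to scaling.

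What we exploit is the jump of $T$ at the target. We bound $T$ below by a
convex function $L$. The jump opens a gap, just below $1$, in the set where
$T=L$. An optimal gambler who starts in this set must stay in it, and avoiding
the gap forces all-or-nothing choices. These suffice to run a Turing machine
on the digits of the bankroll.

\section{Preliminaries}

We put $T(x)=0$ for $x\ge1$ and $T(0)=\infty$, and write $\tau$ for the time
at which the target is reached. No round can multiply the bankroll by more
than $\Lambda=1/\min_i q_i$. The first lemma is routine.

\begin{lemma}\label{lem:exist}
In a favorable game, $T$ is finite and nonincreasing on $(0,1)$, and optimal
strategies exist. After any history on which the target has not been reached,
an optimal strategy makes an optimal bet and continues optimally.
\end{lemma}

\begin{proof}
Under Kelly betting, the logarithm of the bankroll is a random walk with
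bounded steps and positive drift, so $T$ is finite. It is nonincreasing
because extra money can be kept as cash. A strategy assigns stakes to each
finite history, and the strategies from $x$ form a compact set in the product
topology. Now $\Exp\tau$ is the sum of the probabilities of the finite
histories along which the bankroll stays strictly below $1$. It is therefore
lower semicontinuous, and attains its minimum. The last statement holds
because every history has positive probability.
\end{proof}

Next we put polytopes into a form that can be written on a betting table.
Reductions of this kind are standard; compare Itai~\cite{Itai}.

\begin{lemma}\label{lem:layout}
Let $Z\subseteq[0,1]^n$ be a nonempty rational polytope. There is a finite
system of equations, each saying that some set of the variables
$y_1,y_2,\dots$ sums to $1$, whose nonnegative solutions project onto exactly
$Z$ in the first $n$ coordinates. Every variable occurs in some equation.
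\end{lemma}

\begin{proof}
With a new variable $\bar y$, the equations $y+\bar y=1$ and
$w_1+\dots+w_h+\bar y=1$ say that $y=w_1+\dots+w_h\le1$. The case $h=1$ makes
copies of a variable, so we may allow repeated summands. We also introduce a
variable $y_0$ with the equation $y_0=1$.

The polytope $Z$ is defined by finitely many inequalities
$\sum_{i=0}^n a_iy_i\le\sum_{i=0}^n b_iy_i$ with nonnegative integer
coefficients. Take an integer $R$ larger than every $\sum_i b_i$, and
introduce $w_i$ with $y_i=Rw_i$. For each inequality introduce $v$ and $s$,
with $v=\sum_i b_iw_i$ and $v=\sum_i a_iw_i+s$. Every nonnegative solution
satisfies the inequalities. Conversely, at a point of $Z$, the values forced
on the new variables all lie in $[0,1]$.
\end{proof}

We also need to express computation by linear relations among real numbers.
A \emph{program} consists of finitely many \emph{types} and finitely many
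\emph{rules}. A \emph{claim} is an expression $A(u)$, with $A$ a type and
$u\in[0,1]$. A rule of type $A$ is a list of types $A_1,\dots,A_h$, possibly
empty, together with a rational polytope in $[0,1]^{h+1}$. Each point
$(u,v_1,\dots,v_h)$ of this polytope gives an \emph{instance}
\[
A(u)\ \Leftarrow\ A_1(v_1),\dots,A_h(v_h),
\]
with its conclusion on the left and its premises on the right. A set of claims
is \emph{self-supporting} if each member is the conclusion of an instance
whose premises are all members. A claim is \emph{valid} if it belongs to some
self-supporting set. The valid claims are themselves self-supporting, and an
instance with valid premises has a valid conclusion.

By a \emph{machine} we mean a Turing machine with one two-way infinite tape,
each of whose steps may depend on two bits. First Prover picks $\alpha$, and
then Refuter picks $\beta$. Prover wins if the machine never halts. An
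ordinary Turing machine ignores the bits, which we need only for
Theorem~\ref{thm:main}(c). A machine may have several initial states, one of
which is its main one.

Let $\Gamma=\{0,\dots,M-1\}$ list the possible contents of a cell, including
the state if the head is there. Here $0$ is a blank, $1$ and $2$ are the input
letters, and $3$ is a blank under the head in the main initial state. The head
starts at cell $1$, with blanks to its left and the input to its right. The
\emph{row} at time $t$ is the sequence $\rho\in\Gamma^{\N}$ in which $\rho_j$
is the content of cell $j-t$, for $j\ge1$. All cells further left are blank.
With $\rho_0=\rho_{-1}=0$, the next row has entries
\[
g_{\alpha\beta}(\rho_{j-2},\rho_{j-1},\rho_j),\qquad j\ge1,
\]
for a fixed partial function $g_{\alpha\beta}$. We leave it undefined on
triples that contain a halted head or more than one head. The game can thus be
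played from any $\rho\in\Gamma^{\N}$, and Prover loses when some entry of the
next row is undefined.

Put $B=M^4+1$. For a sequence $a$ of digits in $\{0,\dots,B-2\}$, write
$[a]=\sum_{j\ge1}a_jB^{-j}$. If two such sequences first differ in place $j$,
their values differ by at least $B^{-j}/(B-1)$. Hence
\begin{equation}\label{eq:sep}
\bigl|[a]-[a']\bigr|\le B^{-j-1}
\quad\Longrightarrow\quad a\text{ and }a'\text{ agree in the first $j$ places.}
\end{equation}
Let $\lambda=M+M^2/B+M^3/B^2$. For rows $\rho$ and $\rho'$, the number
$[\rho']+\lambda[\rho]$ has $j$th digit
\begin{equation}\label{eq:digit}
\rho'_j+M\rho_j+M^2\rho_{j-1}+M^3\rho_{j-2}\ \le\ B-2 .
\end{equation}
Let $G_{\alpha\beta}$ be the set of all numbers
$g_{\alpha\beta}(a,a',a'')+Ma''+M^2a'+M^3a$. By uniqueness of base-$M$
notation, the digit \eqref{eq:digit} lies in $G_{\alpha\beta}$ exactly when
$\rho'_j=g_{\alpha\beta}(\rho_{j-2},\rho_{j-1},\rho_j)$.

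The \emph{program of the machine} has types $\In$, $\Run$ and $\Dig_D$, where
$D$ is $\{1,2\}$, $\Gamma$, or one of the sets $G_{\alpha\beta}$. Its rules
are as follows, with all arguments restricted to $[0,1]$.
\begin{itemize}
\item For each $a\in D$, the rule $\Dig_D((a+v)/B)\Leftarrow\Dig_D(v)$.
\item For each bit $\alpha$, a rule with conclusion $\Run(u)$. Its premises
are $\Dig_\Gamma(u)$ and, for both $\beta=0$ and $\beta=1$,
\[
\Dig_\Gamma(u_\beta),\qquad \Dig_{G_{\alpha\beta}}(u_\beta+\lambda u),
\qquad \Run(u_\beta).
\]
\item The rule $\In(u)\Leftarrow\Dig_{\{1,2\}}(u),\ \Run((3+u)/B)$.
\end{itemize}
Checking a computation by adding numbers in positional notation is an idea we
take from the work of Je\.z and Okhotin~\cite{JO} on equations over sets of
natural numbers.

\begin{lemma}\label{lem:program}
The claim $\Run(u)$ is valid if and only if $u=[\rho]$ for a row $\rho$ from
which Prover can win. The claim $\In(u)$ is valid if and only if $u=[\omega]$
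for some $\omega\in\{1,2\}^{\N}$ such that Prover can win from
$(3,\omega_1,\omega_2,\dots)$.
\end{lemma}

\begin{proof}
By iterating its rules, $\Dig_D(u)$ is valid exactly when $u=[a]$ with
$a\in D^{\N}$. Suppose $\Run(u)$ is valid, and take an instance with valid
premises, belonging to the bit $\alpha$. Then $u=[\rho]$ for a row $\rho$. By
\eqref{eq:sep} and \eqref{eq:digit}, for each $\beta$ the next row is defined
and has value $u_\beta$. Since $\Run(u_\beta)$ is valid, Prover can continue
in this way forever. Conversely, from a winning row Prover has a bit for which
both next rows are defined and winning. So the claims $\Run([\rho])$ with
$\rho$ winning, together with the valid $\Dig$ claims, are self-supporting.
The statement about $\In$ follows from its rule.
\end{proof}

Finally, for Theorem~\ref{thm:main}(c) we will need an error bound.

\begin{theorem}[Hoffman~\cite{Hoffman}]\label{thm:hoffman}
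For every feasible finite system of linear inequalities there is a constant
$H$ such that any point violating each inequality by at most $\epsilon$ is
within distance $H\epsilon$ of a solution.
\end{theorem}

\section{The Game}

Let $Z\subseteq[0,1]^n$ be a rational polytope containing $0$ and
$\frac12\one$, where $\one$ is the all-ones vector. We will choose $Z$ in the
next section. Take the system of Lemma~\ref{lem:layout}, let $m$ be its number
of equations, and write $j\in e$ if $y_j$ occurs in equation $e$.

The wheel has $n$ \emph{push} pockets, numbered $1,\dots,n$. For each equation
it also has one \emph{heads} pocket and eight \emph{tails} pockets. The
probabilities of the individual pockets are
\[
\begin{array}{c|ccc}
 & \text{push} & \text{heads} & \text{tails}\\ \hline
p & 1/(2n) & 25/(62m) & 3/(248m)\\
q & 1/(2n) & 1/(14m) & 3/(56m)
\end{array}
\]
So with probability $1/2$ the round is a coin toss, with heads probability
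$25/31$, which the casino prices at $1/7$.

Besides the whole wheel, there is an event $E_{j,l}$ for each variable $y_j$
and each $l=1,\dots,8$. It contains the heads pocket and the $l$th tails
pocket of every equation $e\ni j$. If $j\le n$, it also contains push pocket
$j$.

Given a bet, let $c$ be its cash and let $y_{j,l}$ be its stake on $E_{j,l}$
divided by $q(E_{j,l})$. Put $y_j=\sum_l y_{j,l}$ and $b_e=\sum_{j\in e}y_j$.
Then push pocket $j$ pays $c+y_j$, the heads pocket of $e$ pays $c+b_e$, and
the tails pockets of $e$ pay $c+b_e/8$ on average. The total staked is
\begin{equation}\label{eq:price}
x=c+\frac1{2n}\sum_{j=1}^n y_j+\frac1{8m}\sum_e b_e .
\end{equation}
In particular, if a bet holds no cash and pays $1$ on every heads pocket, then
its push payoffs form a point $z\in Z$, and its total stake is
\[
x(z)=\frac18+\frac1{2n}\sum_{j=1}^n z_j .
\]
Conversely, every $z\in Z$ arises from such a bet. Taking $y_{j,l}=y_j/8$, we
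can make it pay $1/8$ on every tails pocket. We call this the \emph{standard
bet} for $z$.

Suppose $b>0$ and $0\le s\le2b$. Multiplying the standard bet for
$\frac{s}{4b}\one$ by $4b$ gives the \emph{plain bet} $(b,s)$. It stakes
$(b+s)/2$, and pays $4b$ on heads, $s$ on a push, and $b/2$ on tails.

The plain bet $(x,x)$ is the Kelly bet. To see this, let $K_i$ be $4$, $1$ or
$1/2$ on heads, push or tails pockets respectively. By \eqref{eq:price}, every
bet at $x$ has $\sum_i p_if_i/K_i=x-51c/248\le x$. Jensen's inequality gives
$\sum_i p_i\log f_i\le\sum_i p_i\log(xK_i)$, with equality only if $f=xK$.
Since $\sum_i p_i\log_2K_i=22/31$, the game is favorable.

We now define the lower bound $L$. For $k\ge0$, let
\[
d_k=\frac{31}{22}\Bigl(1+\frac38\Bigl(-\frac56\Bigr)^{k-1}\Bigr),\qquad
t_k=d_1+\dots+d_k,\qquad
\ell_k(x)=t_k+d_k(1-2^kx).
\]
Thus $t_0=0$, $d_0=31/40$, $d_1=31/16$, $d_2=31/32$, and $d_2<d_k<d_1$ for
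$k\ge3$. For $k\ge2$ we have
\begin{equation}\label{eq:rec}
d_k=\frac{25d_{k-2}+6d_{k+1}}{31},\qquad
t_k=2+\frac{25t_{k-2}+6t_{k+1}}{31}.
\end{equation}
The first identity holds because $1$ and $-5/6$ solve $31w^2=25+6w^3$. The
second holds at $k=2$, where $t_2=93/32$ and $t_3=899/192$, and follows for
larger $k$ by adding the first.

The line $\ell_k$ passes through $(2^{-k},t_k)$ and, if $k\ge1$, through
$(2^{1-k},t_{k-1})$. Its slope is $-2^kd_k$, and
$0<d_0<2d_1=4d_2<8d_3<16d_4<\cdots$. Therefore
\[
L=\max(0,\ell_0,\ell_1,\ell_2,\dots)
\]
interpolates the points $(2^{-k},t_k)$ linearly and vanishes on $[1,\infty)$.
It agrees with $\ell_k$ exactly on the set $I_k$, where
\[
I_0=\{1\},\qquad I_1=I_2=[1/4,1],\qquad I_k=[2^{-k},2^{1-k}]\quad(k\ge3).
\]
On $[1/4,1]$ we have $L(x)=\frac{31}{8}(1-x)$. For a pocket $i$, let $k(i)$ be
$k-2$, $k$ or $k+1$, according as $i$ is a heads, push or tails pocket.

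\begin{lemma}\label{lem:identity}
For each $k\ge2$ there is $\kappa_k>0$ such that every bet with total stake
$x$ and cash $c$ satisfies
\[
1+\sum_i p_i\,\ell_{k(i)}(f_i)=\ell_k(x)+\kappa_kc .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:price}, both sides are affine in $c$, in $y_1,\dots,y_n$, and in
the $b_e$. The constant terms agree by \eqref{eq:rec}. The coefficient of
$y_j$ is $-2^kd_k/(2n)$ on both sides. The coefficient of $b_e$ on the left is
\[
-\frac{25\cdot2^{k-2}d_{k-2}+6\cdot2^{k+1}d_{k+1}/8}{62m}=-\frac{2^kd_k}{8m},
\]
as it is on the right. Comparing the coefficients of $c$ gives
$\kappa_k=2^k(75d_{k-2}-24d_{k+1})/248$. This is positive, since
$d_{k+1}/d_{k-2}\le d_1/d_0=5/2$.
\end{proof}

Call a bankroll $x\in(0,1]$ \emph{tight} if $T(x)=L(x)$. Call a bet
\emph{$k$-flat} if it holds no cash and $f_i\in I_{k(i)}$ for every pocket
$i$. The next proof adapts the martingale argument of
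\cite[Lemma~3.1]{Hayes}, with $L$ in place of the logarithm.

\begin{lemma}\label{lem:tight}
We have $T\ge L$. Moreover:
\begin{itemize}
\item[(a)] Let $x<1$ be tight, and let $x\in I_k$ with $k\ge2$. A bet at $x$
is optimal if and only if it is $k$-flat and all its payoffs are tight.
\item[(b)] Let $X\subseteq(0,1]$. Suppose that each $x\in X\setminus\{1\}$
admits, for some $k\ge2$ with $x\in I_k$, a $k$-flat bet with all its payoffs
in $X$. Then every point of $X$ is tight.
\end{itemize}
\end{lemma}

\begin{proof}
Take a strategy from $x$ with $\Exp\tau<\infty$, and let $x_t$ be its bankroll
at time $t$. Since $L\ge\ell_j$ for all $j$, Lemma~\ref{lem:identity} shows
that $L(x_{t\wedge\tau})+t\wedge\tau$ is a submartingale. Hence
\[
L(x)\le\Exp\tau+\Exp\bigl[L(x_t);\,\tau>t\bigr].
\]
On the event $\tau>t$ we have $x_t\ge\Lambda^{-\tau}$. As every $d_k$ is less
than $2$, this gives $L(x_t)\le2(1+\tau\log_2\Lambda)$. So the last term tends
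to $0$ by dominated convergence, and $T\ge L$.

For $x\in I_k$ with $k\ge2$, Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:excess}
1+\sum_i p_iT(f_i)-L(x)
=\kappa_kc+\sum_i p_i\bigl(T(f_i)-\ell_{k(i)}(f_i)\bigr).
\end{equation}
Since $T\ge L\ge\ell_{k(i)}$, every term on the right is nonnegative, and (a)
follows.

For (b), use the given bets throughout. Then $L(x_{t\wedge\tau})+t\wedge\tau$
is a martingale. Since $L\ge0$, we get $\Exp(t\wedge\tau)\le L(x)$ for all
$t$, and so $T(x)\le L(x)$.
\end{proof}

\section{Counterexample}

Fix a machine whose program has at least one valid claim of type $\In$. Add a
type $\Free$, with a single rule that concludes $\Free(u)$ from no premises,
for every $u\in[0,1]$. For each type $A$ choose an increasing rational affine
map $\phi_A$, so that the intervals $\phi_A([0,1])$ are pairwise disjoint
subsets of $[29/64,1/2]$, and so that
\[
\phi_{\Free}([0,1])=J:=[15/32,1/2].
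\]
The bankroll $\phi_A(u)$ will stand for the claim $A(u)$.

We give the push pockets names. There is one \emph{alarm}, one \emph{witness},
one \emph{selector} for each rule, and as many \emph{premise} pockets as the
longest rule has premises. If these number $n'$ in all, there are also
$S=64n'$ \emph{slack} pockets. This fixes $n$, and with it the function
$x(z)$. For a rule $r$, let $Z_r$ be the set of $z\in[0,1]^n$ such that:
\begin{itemize}
\item the alarm and the selector of $r$ equal $1$, and all other selectors
equal $1/2$;
\item the witness lies in $\phi_{\In}([0,1])$;
\item for some instance $A(u)\Leftarrow A_1(v_1),\dots,A_h(v_h)$ of $r$, we
have $x(z)=\phi_A(u)$, the $i$th premise pocket equals $\phi_{A_i}(v_i)$ for
$i\le h$, and any remaining premise pockets equal $1$.
\end{itemize}
Each $Z_r$ is a rational polytope. Let $Z$ be the convex hull of $0$,
$\frac12\one$ and all the $Z_r$, and consider the game built from $Z$.

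\begin{lemma}\label{lem:complete}
Every bankroll in $(0,1/4]$ is tight. If $A(u)$ is valid, then $\phi_A(u)$ is
tight, and for each valid claim $\In(w)$ some optimal bet at $\phi_A(u)$ pays
$\phi_{\In}(w)$ on the witness.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:tight}(b) to
\[
X=(0,1/4]\ \cup\ \{\phi_A(u):A(u)\text{ is valid}\}\ \cup\ \{1\}.
\]
This set contains $J$, and hence every power of $2$ in $(0,1]$.

Suppose $x\in I_k$ with $k\ge3$. Let $b$ be an endpoint of $I_k$ nearest to
$x$, and let $s=2x-b$. Then $s\in I_k$ and $s\le2b$. The plain bet $(b,s)$
stakes $x$, is $k$-flat, and has its payoffs in $X$.

Now suppose $x=\phi_A(u)$ with $A(u)$ valid. Take an instance of a rule $r$
with this conclusion and valid premises. Set the alarm, selectors and premise
pockets as in the definition of $Z_r$, and set the witness to $\phi_{\In}(w)$.
All these values lie in $X\cap I_2$. It remains to choose the slack pockets so
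that $x(z)=x$. The average of all the coordinates must be
$2x-1/4\in[21/32,3/4]$. The average required of the slack coordinates differs
from this by at most $n'/S=1/64$, and so lies in $[1/2,7/8]$.

Give $j$ slack pockets a common value in $J$, and give the others the value
$1$. Their sum then falls short of $S$ by any desired amount in
$[j/2,17j/32]$. For $16\le j\le S$, consecutive intervals of this form meet,
so they cover $[8,S/2]$. As $S\ge64$, every average in $[1/2,7/8]$ is
attained. We obtain $z\in Z_r$ whose standard bet stakes $x$, is $2$-flat, and
has its payoffs in $X$.

Thus all of $X$ is tight. The bets just described are optimal by
Lemma~\ref{lem:tight}(a).
\end{proof}

Since $Z$ is convex, the gambler is free to mix the rules. The next lemma says
that an optimal gambler does not.

\begin{lemma}\label{lem:pure}
No bankroll in $(1/2,1)$ is tight. If $x\in[29/64,1/2]$ is tight, then the
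push payoffs of any optimal bet at $x$ form a point $z$ of some $Z_r$, with
$x(z)=x$.
\end{lemma}

\begin{proof}
Every $z\in Z$ can be written as
\begin{equation}\label{eq:mix}
z=\sum_r\sigma_rz^r+(1-\sigma)s\one,\qquad
z^r\in Z_r,\quad \sigma_r\ge0,\quad \sigma=\sum_r\sigma_r\le1,\quad
0\le s\le\tfrac12 .
\end{equation}
Since $x(z^r)\le1/2$ and $x(s\one)\le3/8$, we have
\begin{equation}\label{eq:cap}
x(z)\le\frac38+\frac\sigma8\le\frac12 .
\end{equation}
Let $x\in[1/4,1)$ be tight. By Lemma~\ref{lem:tight}(a) with $k=2$, an optimal
bet holds no cash and pays $1$ on every heads pocket. So its push payoffs form
a point $z\in Z$ with $x(z)=x$, and \eqref{eq:cap} proves the first statement.

Each coordinate of this $z$ is tight, so it is either $1$ or at most $1/2$. If
$x\ge29/64$, then \eqref{eq:cap} gives $\sigma\ge5/8$. The alarm equals
$\sigma+(1-\sigma)s>1/2$, so it equals $1$, and therefore $\sigma=1$. The
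selector of $r$ then equals $(1+\sigma_r)/2$, which forces each $\sigma_r$ to
be $0$ or $1$.
\end{proof}

\begin{lemma}\label{lem:equiv}
For $x=\phi_A(u)$, the following are equivalent: $A(u)$ is valid; $x$ is
tight; the Kelly bet is optimal at $x/4$.
\end{lemma}

\begin{proof}
Valid claims give tight bankrolls, by Lemma~\ref{lem:complete}. Suppose
$\phi_A(u)$ is tight, and take an optimal bet. Its push payoffs lie in some
$Z_r$, by Lemma~\ref{lem:pure}. The intervals of the different types are
disjoint, so the corresponding instance of $r$ has conclusion $A(u)$. The
payoffs $\phi_{A_i}(v_i)$ on the premise pockets are tight. Hence the claims
with tight bankrolls form a self-supporting set, and are valid.

The bankroll $x/4$ is tight and lies in $I_4$. The Kelly bet there is
$4$-flat, with payoffs $x$, $x/4$ and $x/8$, of which the last two are tight.
By Lemma~\ref{lem:tight}(a), it is optimal exactly when $x$ is tight.
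\end{proof}

Similarly, the Kelly bet is optimal at every $x\le1/16$, as it is flat and all
its payoffs are at most $1/4$. Also $T(1/2)=L(1/2)=31/16$, because $1/2\in J$.
We next show that an optimal gambler cannot avoid this bankroll.

\begin{lemma}\label{lem:half}
From any bankroll in $(0,1)$, every optimal strategy visits $1/2$ with
positive probability.
\end{lemma}

\begin{proof}
We first claim that the strategy can reach $(0,1/4]$. Otherwise the infimum
$\mu$ of the bankrolls it can reach lies in $[1/4,1)$. Each of its bets has
$\sum_i q_i(f_i-\mu)=x-\mu$, with every term nonnegative. So the surplus over
$\mu$ grows by a factor of at most $\Lambda$ per round, and from reachable
bankrolls close enough to $\mu$ the strategy needs arbitrarily many rounds.
But by Lemma~\ref{lem:exist}, its expected remaining time is always at most
$T(1/4)$. This proves the claim.

Once in $(0,1/4]$ the bankroll is tight, and Lemma~\ref{lem:tight}(a) applies
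to every later bet. Fix an equation $e$, and let its heads pocket come up
repeatedly. Each round moves the bankroll from $I_k$ to $I_{k-2}$. As
$I_1=I_2$ and $I_0=\{1\}$, it eventually equals $1$.

The last of these bets holds no cash, so its payoffs on the tails pockets of
$e$ average $1/8$. They all lie in one interval $I_j$ with $j\ge3$, and $1/8$
is not interior to any such interval. Hence they all equal $1/8$, and the
strategy visits $1/8$ with positive probability.

Since $1/8\in I_3\cap I_4$, an optimal bet there is both $3$-flat and
$4$-flat. Its tails payoffs lie in $I_4\cap I_5=\{1/16\}$. It holds no cash,
so its heads payoffs are $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Use an ordinary machine that, from its main initial state, runs forever
exactly on the inputs in $\mathcal C$. Let $\phi=\phi_{\In}$. By
Lemmas~\ref{lem:program} and~\ref{lem:equiv}, the tight points of
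$\phi([0,1])$ are exactly those of $F$, and the third assertion holds. The
first is Lemma~\ref{lem:half}. At a bankroll in $J$, the witness payoff of an
optimal bet is tight, and it lies in $\phi([0,1])$ by Lemma~\ref{lem:pure}.
So it lies in $F$. Every point of $F$ occurs, by Lemma~\ref{lem:complete}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Let $\mathcal C$ consist of the $\omega\in\{1,2\}^{\N}$ such that, for every
$j$, the $j$th Turing machine on input $j$ does not halt with output
$\omega_j$. This classical set is nonempty and effectively closed, and by
diagonalization it has no computable member. Use it in the preceding proof.
The witness payoff of a bet is a rational linear combination of its stakes. If
all the stakes of an optimal bet at $1/2$ were computable, then $[\omega]$
would be computable for some $\omega\in\mathcal C$. By \eqref{eq:sep}, so
would $\omega$. Together with Lemmas~\ref{lem:exist} and~\ref{lem:half}, this
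proves (a).

Give the machine a second initial state, from which it acts as a universal
Turing machine on finite inputs. This does not affect (a). An initial row
$\rho$ with a finite input gives a rational number $x=\phi_{\Run}([\rho])$,
which can be computed from that input. By Lemmas~\ref{lem:program}
and~\ref{lem:equiv}, the following are equivalent: the machine never halts;
$T(x)\le\frac{31}{8}(1-x)$; the Kelly bet is optimal at $x/4$. This proves
(b).
\end{proof}

\section{Approximation}

For part (c), we show that a nearly optimal gambler must still simulate the
machine correctly for many steps. Call the left side of \eqref{eq:excess} the
\emph{excess} of the bet. Call a claim $A(u)$ \emph{$\epsilon$-good} if there
is a bet of excess at most $\epsilon$ at some bankroll within $\epsilon$ of
$\phi_A(u)$. Constants in this section depend only on the game.

\begin{lemma}\label{lem:robust}
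There is a constant $C\ge2$ with the following property. Suppose that
$0<\epsilon\le1/C$, and that a bet $f$ shows $A(u)$ to be $\epsilon$-good.
Then exactly one selector pays more than $3/4$ under $f$. Its rule has an
instance with conclusion $A(u')$, where $|u'-u|\le C\epsilon$, whose premises
are all $C\epsilon$-good.
\end{lemma}

\begin{proof}
Consider first any bet of excess at most $\epsilon$ at any $x\in[1/4,1)$, and
apply \eqref{eq:excess} with $k=2$. We find that $c=O(\epsilon)$, and that
$T(f_i)-L(f_i)=O(\epsilon)$ for all $i$. Since
$L(w)-\ell_0(w)\ge d_0|w-1|$, we also find that $b_e=1+O(\epsilon)$ for all
$e$. By Theorem~\ref{thm:hoffman} and \eqref{eq:price}, the push payoffs are
within $O(\epsilon)$ of a point $z\in Z$ with $x(z)=x+O(\epsilon)$. In
particular, $x\le1/2+O(\epsilon)$ by \eqref{eq:cap}.

Apply this last conclusion to an optimal bet at each push payoff that lies in
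$[1/4,1)$. It follows that every coordinate of $z$ is either at most
$1/2+O(\epsilon)$ or at least $1-O(\epsilon)$.

Now suppose $|x-\phi_A(u)|\le\epsilon$, with $\epsilon$ small, and write $z$
as in \eqref{eq:mix}. By \eqref{eq:cap}, $\sigma\ge5/8-O(\epsilon)$. The alarm
lies between $\sigma$ and $(1+\sigma)/2$. So it is $1-O(\epsilon)$, and hence
$\sigma=1-O(\epsilon)$. The selector of $r$ is then
$(1+\sigma_r)/2+O(\epsilon)$, so each $\sigma_r$ is within $O(\epsilon)$ of
$0$ or $1$. Exactly one of them is near $1$, and the push payoffs are within
$O(\epsilon)$ of the corresponding point $z^r\in Z_r$.

The intervals of the different types are at positive distances from each
other, so $r$ has type $A$. The instance belonging to $z^r$ has
$u'=u+O(\epsilon)$. Optimal bets at the payoffs on the premise pockets show
that its premises are $O(\epsilon)$-good.
\end{proof}

\begin{lemma}\label{lem:survive}
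Let $\rho$ be an initial row, let $t\ge1$, and put
$\epsilon_t=C^{-t}(BC)^{-2t-2}$. Suppose a bet at $\phi_{\Run}([\rho])$ has
excess at most $\epsilon_t$. Let $\alpha$ be the bit of the $\Run$ rule whose
selector pays more than $3/4$. Then Prover, opening with $\alpha$, can keep
the machine from halting before time $t$.
\end{lemma}

\begin{proof}
Put $N=2t+2$ and $\eta=(BC)^{-N}$. Suppose $\Dig_D(u)$ is $\eta$-good.
Applying Lemma~\ref{lem:robust} $N$ times gives $a_1,\dots,a_N\in D$ and
$v\in[0,1]$ with
\[
\Bigl|u-\sum_{j=1}^N a_jB^{-j}-vB^{-N}\Bigr|\le\sum_{j=1}^N C^j\eta\le2B^{-N}.
\]
So $u$ is within $3B^{-N}$ of $[a]$ for some $a\in D^{\N}$.

Say that $u$ \emph{displays} a row if it is within $3B^{-N}$ of the value of
some row with the same first $2t$ entries. Prover maintains the following
invariant: at time $i$, the current row is displayed by a number $u$ such that
$\Run(u)$ is $C^i\epsilon_t$-good. The given bet shows that this holds at
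time $0$.

Suppose it holds at time $i<t$. Lemma~\ref{lem:robust} gives an instance of a
$\Run$ rule, with numbers $u',u_0,u_1$, where $|u'-u|\le\eta$. Prover plays
the bit $\alpha$ of this rule. Its premises are $C^{i+1}\epsilon_t$-good, and
hence $\eta$-good. So $u'$, $u_\beta$ and $u_\beta+\lambda u'$ are within
$3B^{-N}$ of numbers $[\rho']$, $[\rho^\beta]$ and $[a^\beta]$ respectively,
where $\rho'$ and $\rho^\beta$ are rows and $a^\beta\in G_{\alpha\beta}^{\N}$.

Both $7$ and $6+3\lambda$ are less than $B$. So by \eqref{eq:sep}, in the
first $2t$ places $\rho'$ agrees with the current row, and the digits of
$[\rho^\beta]+\lambda[\rho']$ agree with $a^\beta$. By \eqref{eq:digit}, the
first $2t$ entries of the next row are defined and agree with $\rho^\beta$.
The head is in one of the first $2i+1<2t$ places, so it has not halted.
Whichever $\beta$ Refuter picks, $u_\beta$ displays the next row, and the
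invariant is preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Deciding the truth of a closed quantified Boolean formula $\Phi$ is
PSPACE-complete~\cite{SM}. We give the machine two more initial states, which
does not affect (a) or (b). From the first, Prover's opening bit declares
$\Phi$ true or false. The machine then has the players set the variables in
order, with the existential ones going to whichever player maintains that
$\Phi$ is true. It halts if the outcome contradicts the declaration, and
otherwise runs forever. From the second state it does the same, except that
the declaration is always ``true.''

In both cases Prover can win if the declaration is correct. Otherwise Refuter
can force a halt before a time $t$ that is polynomial in the length of $\Phi$.
If $\rho$ is the initial row, then $x=\phi_{\Run}([\rho])$ is a rational
number computable in polynomial time, and $\log(1/\epsilon_t)=O(t)$.

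Start from the second state. If $\Phi$ is true then $T(x)=L(x)$, by
Lemma~\ref{lem:equiv}. If it is false then $T(x)>L(x)+\epsilon_t$, by
Lemma~\ref{lem:survive}. So computing $T(x)$ to within $\epsilon_t/3$ decides
$\Phi$.

From the first state Prover can always win, so $x$ is tight. A bet within
$\epsilon_t$ of optimal then has excess at most $\epsilon_t$. By
Lemma~\ref{lem:survive}, its selectors reveal the truth value of $\Phi$.
\end{proof}

The gap that drives our construction is already present in Hayes's coin, for
which $p=(2/3,1/3)$ and $q=(1/3,2/3)$. There the analogue of $L$ interpolates
the points $(2^{-k},3k)$, and an optimal bet at a tight bankroll moves it one
dyadic interval up or down. From a tight $x\in(1/2,1)$, heads must pay $1$ and
tails at most $1/2$, which forces $x\le2/3$. From a tight $x\in[1/4,1/2]$,
heads must therefore pay $1$ or at most $2/3$, while tails pays between $1/8$
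and $1/4$. This is impossible for $7/18<x<5/12$, so $T$ lies strictly above
the interpolation there. The bump reported in~\cite{Hayes}, at
$x\approx0.41$, lies in this interval.

Our wheel is large, and its probabilities are tuned to produce exact ties. We
do not know whether Theorem~\ref{thm:main} can hold for a game with a single
risky proposition, where the only decision is how much to stake. Nor do we
know whether part (c) survives a small random perturbation of $p$.

\end{document}
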